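# THE SCOPE OF THE CALCULUS OF MEASURE-FREE CONDITIONAL OBJECTS OVER RINGS WITH UNITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Goodman identified measure-free conditional objects with cosets of principal ideals. He proved that, over a commutative von Neumann regular ring, their elementwise sums and products are again such cosets. In this paper all rings with unity having this closure property are determined. They are exactly the duo Bézout Gelfand rings of stable range one. Over these rings Goodman's product formula holds for arbitrary ideals, and conditional objects can be characterized through conjunction and negation alone.

For commutative rings, compound connectives are also settled, degree by degree. All multiaffine polynomials carry cosets onto cosets exactly over the rings just named. For each $d\ge2$, all polynomials of degree at most $d$ in each variable do so exactly when the ring is clean and each localization at a maximal ideal is either $\mathbb F_2$ or a chain ring in which the monic polynomials of degree at most $d$ split.

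## 1. INTRODUCTION

This paper takes up the theory of conditional objects presented by Goodman [1]. There, the object "$a$ given $b$" over a boolean ring $\Omega$ is the coset $a+\Omega(1-b)$, and operations on such objects are performed element by element. The calculus rests on Theorem 3.1 of [1], which says that the results are again conditional objects. Its essential case is the product, for which Goodman obtains ([1], (3.21), (3.24))

$$(a+I)\cdot(c+J)=ac+aJ+Ic+IJ \tag{1.1}$$

whenever $I,J$ are ideals of a commutative von Neumann regular ring. The left side consists of single products, with no sums allowed.

Three questions arise:

> Over exactly which rings does the calculus exist?
>
> Are conditional objects still forced there by the logical connectives?
>
> Which compound connectives can be applied to them?

Throughout, $\Omega$ is an associative ring with unity, not assumed commutative unless so stated. Ideals are two-sided, and $\langle a\rangle$ is the ideal generated by $a$. A *coset* is a set $a+I$, where $I$ is an ideal, called its *modulus*. Put

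$$a'=1-a,\qquad (a|b)=a+\langle b'\rangle,\qquad \tilde\Omega=\{(a|b): a,b\in\Omega\}. \tag{1.2}$$

Thus the space $\tilde\Omega$ of *conditional objects* consists of all cosets of principal ideals. (For regular rings, [1] uses a different complement but obtains the same space.) For subsets $A,C$, the set $A\cdot C$ is $\{xy:x\in A,\ y\in C\}$, whereas $IJ$ is the usual product of ideals.

Call $\Omega$ *admissible* if it satisfies the following three conditions.

**(D)** $a\Omega=\Omega a$ for all $a$.

**(S)** For all $a,b$ there is $g\in a+\langle b\rangle$ with $b\in\langle g\rangle$.

**(G)** For all $b$ there are $p\in1+\langle b\rangle$ and $q\in1+\langle b'\rangle$ with $pq=0$.

Condition (D) says that $\Omega$ is *duo*: all one-sided ideals are two-sided. In (S) we necessarily have $\langle g\rangle=\langle a\rangle+\langle b\rangle$, so (S) makes $\Omega$ *Bézout*: finitely generated ideals are principal. We call a duo ring *Gelfand* if it satisfies (G). For commutative rings this is Contessa's criterion [2] for each prime ideal to lie in only one maximal ideal. Finally, $\Omega$ has *stable range one* if $\Omega a+\Omega b=\Omega$ implies that some $a+yb$ is a unit.

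The main result, Theorem 3.1 below, is that $\tilde\Omega$ is closed under $+$ and $\cdot$ if and only if $\Omega$ is admissible. Theorem 2.1 answers the second question for these rings. Theorems 3.2 and 3.3 answer the third, degree by degree, for commutative rings. Section 4 shows how far the admissible rings extend beyond the regular ones.

## 2. AN EXAMPLE

Suppose two quantities are each known only to be congruent to $2$ modulo $5$, and we ask what is known of their product. Over $\mathbb Z$, the set $(2+5\mathbb Z)\cdot(2+5\mathbb Z)$ contains $4$ and $9=(-3)^2$ but not $-1$. It is therefore not a coset. Over the local ring $\mathbb Z_{(5)}$, which is not regular, the corresponding set is exactly $4+5\mathbb Z_{(5)}$.

Table 1 separates three causes of failure. In it, $k$ is a field and $T$ is the ring of rationals with denominator prime to $6$.

| $\Omega$ | Product which is not a coset | Reason | Condition violated |
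|---|---|---|---|
| $M_2(k)$ | $\Omega\cdot\{e_{11}\}$ | contains $0$ and is not an ideal | (D) |
| $k[[X,Y]]$ | $\Omega\cdot(X+\langle Y\rangle)$ | contains $0,X,X+Y$ but not $Y$ | (S) |
| $T$ | $(1+2T)\cdot(1+3T)$ | contains $1,3,4$ but not $0$ | (G) |

Table 1. Three Independent Obstructions.

Each ring satisfies the two conditions not listed against it. Simple rings satisfy (S) and (G) trivially. Local rings satisfy (G), since $b$ or $b'$ is a unit. For (S) in $T$, divide $a,b$ by their greatest common divisor and apply the Chinese remainder theorem at $2$ and $3$.

Compound connectives present a further difficulty. Consider "if $x$ then $y$, else $z$", that is, $xy+x'z$. When $x$ is unknown and $y=z=1$, its only value is $1$. Performing the set operations one after another gives all of $\Omega$, because the two occurrences of $x$ then vary independently. The exact image of a connective therefore cannot be found merely by iterating (1.1).

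We next justify the use of cosets over admissible rings. Theorem 2.1 of [1] characterizes conditional objects over boolean rings, where $+$ is expressible through $\cdot$ and $(\ )'$. Such an expression is unavailable in general, but no assumption about addition turns out to be needed.

### Theorem 2.1 Characterization of Conditional Objects

Let $\Omega$ be admissible. The equivalence relations on $\Omega$ compatible with $\cdot$ and $(\ )'$ are exactly the congruences modulo ideals. Consequently, for each $b$ there is a finest such relation with $a\sim ab$ for all $a$, and its classes are the objects $(a|b)$.

**Proof.** We use (1.1), which is established independently in Theorem 3.1. Let $\sim$ be compatible with both operations. Write $[a]$ for the class of $a$, and put $N=[0]$.

If $n\in N$, then $\langle n\rangle=\Omega n\subseteq N$, and so $1+\langle n\rangle\subseteq[1]$. For $m,n\in N$ it follows that

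$$1+\langle m\rangle+\langle n\rangle=(1+\langle m\rangle)\cdot(1+\langle n\rangle)\subseteq[1]. \tag{2.1}$$

Taking complements shows that $N$ is an ideal.

Next, $[a]\supseteq a(1+N)=a+aN$, and hence $[a']\supseteq a'+aN$. By (D), $aN$ is an ideal. Therefore

$$[a']\supseteq(a'+aN)\cdot(1+N)=a'+a'N+aN=a'+N. \tag{2.2}$$

So elements congruent modulo $N$ are equivalent.

Conversely, let $a\sim c$. By (D), the set $L=\{y:(a-c)y\in N\}$ is an ideal. Suppose it lies in a maximal ideal $M$. Replacing $(a,c)$ by $(a',c')$ does not change $L$, so we may assume $a\notin M$. Apply (G) to an element of $\langle a\rangle$ whose complement is in $M$. This gives $x\in\Omega$ and $q\in1+M$ with $(1-ax)q=0$. Then

$$(a-c)xq=(1-cx)q\sim(1-ax)q=0.$$

Thus $xq\in L\subseteq M$, and so $q=axq\in M$, a contradiction. Hence $1\in L$, that is, $a-c\in N$.

Congruences modulo ideals are clearly compatible with both operations. Finally, $a\sim ab$ holds for all $a$ exactly when $b'\in N$. □

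Some hypothesis is needed for the first assertion. In $k[X]$, put all nonconstant polynomials into one class and leave the constants as singletons. This relation respects $\cdot$ and $(\ )'$ but not $+$.

The closest earlier work is [1] and the monograph of Goodman, Nguyen and Walker [3]. To my knowledge, commutative regularity is the weakest hypothesis under which that literature establishes the calculus, and no converse has appeared. Kletzing [4] examined coset products in $\mathbb Z/n$. Konyagin and Nathanson [5] noted the failure over $\mathbb Z$, and showed that a sum of two products of classes with a common modulus is a class. Domains satisfying the case $a=c=0$ of (1.1) are the condensed domains of Anderson and Dobbs [6]. Wehrung [7] studies whether maps between rings preserving products and $x\mapsto1+x$ are additive. In Theorem 2.1, by contrast, the quotient is not assumed to be a ring.

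Several ingredients of the proofs have antecedents. A form of (S) appears in Couchot's work on arithmetic Gelfand rings [8]. The factorization (3.3) below adapts, to rings with zero divisors, the factorization of Gelfand elements in Bézout domains used by Zabavsky [9] and by Chen and Sheibani [10]. Theorem 3.3 uses the standard device, going back to Pierce, of patching by idempotents. Its local step parallels the classical fact that polynomials over an algebraically closed non-archimedean field map discs onto discs.

## 3. BASIC PROPERTIES OF CONDITIONAL OBJECTS OVER RINGS

### Theorem 3.1

For any ring $\Omega$ with unity, the following are equivalent.

(i) $\tilde\Omega$ is closed under elementwise $+$ and $\cdot$.

(ii) The elementwise product of any two conditional objects is a coset.

(iii) $\Omega$ is admissible.

(iv) $\Omega$ is duo, and (1.1) holds for all $a,c$ and all ideals $I,J$.

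(v) $\Omega$ is a duo Bézout Gelfand ring of stable range one.

**Proof and remarks.** Clearly (i) implies (ii).

Assume (ii). Both $\Omega$ and all singletons belong to $\tilde\Omega$, and a coset containing $0$ is an ideal. Hence $\Omega\cdot\{a\}$ and $\{a\}\cdot\Omega$ both equal $\langle a\rangle$, which is (D). The ideal $\Omega\cdot(a+\langle b\rangle)$ contains $a$ and $a+b$. So $b=rg$ for some $r\in\Omega$ and $g\in a+\langle b\rangle$, which is (S). The coset $(1+\langle b\rangle)\cdot(1+\langle b'\rangle)$ contains $1$, $1+b$ and $1+b'$. Its modulus therefore contains $b+b'=1$, so the coset contains $0$, which is (G). This proves (iii).

The passage from (iii) to (iv) requires two lemmas.

**Lemma 1.** Assume (D) and (S). If $\langle a\rangle+I=\Omega$, then $a+I$ contains a unit.

*Proof.* Choose $i\in I$ with $\langle a\rangle+\langle i\rangle=\Omega$. By (S), some $g\in a+\langle i\rangle$ has $\langle g\rangle=\Omega$. By (D), $g\Omega=\Omega g=\Omega$. □

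**Lemma 2.** If $\Omega$ is admissible, then for all ideals $I,J$,

$$(1+I)\cdot(1+J)=1+I+J. \tag{3.1}$$

*Proof.* The inclusion $\subseteq$ is clear. Let $e=1+i+j$ with $i\in I$, $j\in J$. Apply (G) to $b=-i$, for which $b'=e-j$. We obtain

$$p_0\in1+I,\qquad q_0\in1+\langle e\rangle+J,\qquad p_0q_0=0. \tag{3.2}$$

By (S) and (D), there are $y,q_1$ such that $p=p_0+ey$ satisfies $e=pq_1$. Then $p_0=p(1-q_1y)$. Put

$$t=(1-q_1y)q_0.$$

We have $pt=0$. Since $e\in\langle q_1\rangle$, we also have $t\equiv1$ modulo $\langle q_1\rangle+J$.

By (S) and (D) again, some $q=q_1+ts$ generates $\langle q_1\rangle+\langle t\rangle$. Hence

$$e=pq,\qquad \langle p\rangle+I=\Omega,\qquad\langle q\rangle+J=\Omega. \tag{3.3}$$

It remains to correct the factors by units. Lemma 1 gives a unit $v\in p+I$. Replacing $(p,q)$ by $(pv^{-1},vq)$ preserves (3.3) and makes $p\in1+I$. Now $q\equiv pq=e\equiv1$ modulo $I+J$. Write $q=1+i_1+j_1$ with $i_1\in I$, $j_1\in J$, and put

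$$w=1+i_1=q-j_1.$$

Both $\langle w\rangle+I$ and $\langle w\rangle+J$ equal $\Omega$. Multiplying these ideals gives $\langle w\rangle+(I\cap J)=\Omega$. By Lemma 1 there is a unit $u\in w+(I\cap J)$. It satisfies $u\equiv1$ modulo $I$ and $u\equiv q$ modulo $J$. Therefore

$$e=(pu)(u^{-1}q),\qquad pu\in1+I,\qquad u^{-1}q\in1+J.\qquad\square$$

Now assume (iii). In (1.1), the inclusion $\subseteq$ is clear. Any one element of the right side involves only finitely many members of $I$ and $J$. Since $\Omega$ is Bézout, it suffices to treat principal $I,J$.

Neither side of (1.1) changes when $a,c$ are replaced by other members of their cosets. By (S) and (D), we may thus assume $I\subseteq a\Omega$ and $J\subseteq\Omega c$. The one-sided ideals

$$I_1=\{x:ax\in I\},\qquad J_1=\{x:xc\in J\}$$

are ideals by (D), and they satisfy $aI_1=I$ and $J_1c=J$. Lemma 2 gives

$$(a+I)\cdot(c+J)=a\big((1+I_1)\cdot(1+J_1)\big)c=a(1+I_1+J_1)c=ac+Ic+aJ. \tag{3.4}$$

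Since $IJ\subseteq aJ$, this is (1.1). Thus (iii) implies (iv).

Under (iv), the set $aJ+Ic+IJ$ is an ideal, so (ii) holds. Hence (ii), (iii) and (iv) are equivalent. Under these conditions, if $I=\langle r\rangle$ and $J=\langle s\rangle$, the sum and product of $a+I$ and $c+J$ have moduli

$$\langle r\rangle+\langle s\rangle\qquad\text{and}\qquad\langle as\rangle+\langle rc\rangle+\langle rs\rangle. \tag{3.5}$$

Both are principal by (S). This gives (i).

Finally, (iii) implies (v) by Lemma 1. Conversely, assume (v), and let $a,b\in\Omega$. Write $a=a_1g$, $b=b_1g$ and $g=ra+sb$. The element $t=1-ra_1-sb_1$ satisfies $tg=0$ and $\Omega a_1+\Omega(sb_1+t)=\Omega$. So some $u=a_1+y(sb_1+t)$ is a unit. Then $ug=a+ysb$ generates $\langle g\rangle$, which proves (S). □

Negation causes no difficulty, since $(a+I)'=a'+I$. Hence the disjunction $x\vee y=(x'y')'$ also extends to cosets over every admissible ring:

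$$(a+I)\vee(c+J)=(a\vee c)+a'J+Ic'+IJ. \tag{3.6}$$

This is (3.23) of [1], which is stated there for boolean rings.

For the rest of this section, $\Omega$ is commutative. For $1\le d\le\infty$, consider the following property.

**(P$_d$)** For every $n$, every $f\in\Omega[X_1,\dots,X_n]$ of degree at most $d$ in each variable, and all cosets $A_1,\dots,A_n$, the set
$$f(A_1,\dots,A_n)=\{f(x_1,\dots,x_n):x_i\in A_i\}$$
is a coset.

The polynomials allowed in (P$_1$) are called *multiaffine*. Over a boolean ring they represent all boolean functions.

### Theorem 3.2

A commutative ring satisfies (P$_1$) if and only if it is admissible. In that case, for multiaffine $f$, a point $a=(a_1,\dots,a_n)$ and ideals $I_1,\dots,I_n$,

$$f(a_1+I_1,\dots,a_n+I_n)=f(a)+\sum_{\emptyset\ne U\subseteq\{1,\dots,n\}}(\partial_Uf)(a)\prod_{i\in U}I_i, \tag{3.7}$$

where $\partial_U=\prod_{i\in U}\partial/\partial X_i$. In particular, $f$ carries conditional objects onto conditional objects.

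**Proof.** Taking $f=X_1X_2$ shows, by Theorem 3.1, that (P$_1$) implies admissibility. Assume now that $\Omega$ is admissible. We begin with two variables.

**Lemma 3.** For all $\alpha,\beta,\gamma$, the values of $\alpha xy+\beta x+\gamma y$ fill the ideal $\langle\alpha,\beta,\gamma\rangle$.

*Proof.* Translating $(x,y)$ by $(x_0,y_0)$ replaces $\beta,\gamma$ by $\beta+\alpha y_0,\ \gamma+\alpha x_0$. It leaves the ideal unchanged and adds a constant belonging to it. By (S), we may thus assume $\alpha\in\langle\beta\rangle\cap\langle\gamma\rangle$.

By (S), choose $g=\beta+s\gamma$ with $\gamma=gc$ for some $c$. Put $b=1-sc$, so that $\beta=gb$. Then

$$\alpha=\alpha b+\alpha sc\in\langle\gamma b\rangle+\langle\beta c\rangle=\langle gbc\rangle.$$

Write $\alpha=g\kappa bc$. The ideal in question is $\langle g\rangle$, and the polynomial is $gh$, where

$$h(x,y)=\kappa bcxy+bx+cy,\qquad 1+\kappa h(x,y)=(1+\kappa bx)(1+\kappa cy). \tag{3.8}$$

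It suffices to show that $h$ takes every value $z\in\Omega$. Since $b+sc=1$, we have $1+\kappa z\in1+\langle\kappa b\rangle+\langle\kappa c\rangle$. By Lemma 2 and (3.8), there are $x,y$ for which $\varepsilon=z-h(x,y)$ satisfies $\kappa\varepsilon=0$. Then

$$h(x+\varepsilon,\,y+s\varepsilon)=h(x,y)+(b+sc)\varepsilon=z.\qquad\square$$

Let $K(f)$ be the ideal generated by the coefficients of the nonconstant monomials of $f$. We claim:

$$\text{a multiaffine } f \text{ with } f(0)\in K(f) \text{ has a zero in }\Omega^n. \tag{3.9}$$

We use induction on $n$, the case $n=0$ being trivial. Write $f=X_ng+h$, where $g,h$ involve only the other variables and have constant terms $g_0,h_0$. Arrange their remaining coefficients as the two rows of a matrix, with one column per monomial. (If $n=1$, use a single zero column.)

Elementary column operations do not change the ideal generated by all the entries. Nor, for any fixed $x$, do they change the ideal generated by the entries of $x(\text{row }1)+(\text{row }2)$. By (S), we can make the first entry of row 1 divide any other chosen entry of that row, and then clear that entry. Repeating this brings the matrix to the form

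$$\begin{pmatrix}\alpha&0&\cdots&0\\ \beta&\gamma_1&\cdots&\gamma_m\end{pmatrix}.$$

With $\Gamma=\langle\gamma_1,\dots,\gamma_m\rangle$, it follows that

$$K(f)=\langle\alpha,g_0,\beta\rangle+\Gamma,\qquad K(xg+h)=\langle\alpha x+\beta\rangle+\Gamma\quad(x\in\Omega). \tag{3.10}$$

Since $h_0\in K(f)$, Lemma 3 gives $x,y$ with $\alpha xy+g_0x+\beta y+h_0\in\Gamma$. By (3.10), the constant term $xg_0+h_0$ of $xg+h$ lies in $K(xg+h)$. The induction hypothesis applies to $xg+h$ and proves (3.9).

Applying (3.9) to $f-z$ gives $f(\Omega^n)=f(0)+K(f)$. For principal ideals $I_i=\langle r_i\rangle$, apply this to $f(a_1+r_1X_1,\dots,a_n+r_nX_n)$ to obtain (3.7). For arbitrary ideals, expansion of $f$ gives the inclusion $\subseteq$. Each element of the right side already occurs for finitely generated, hence principal, subideals of the $I_i$, which gives the reverse inclusion. Finally, if all $I_i$ are principal, the modulus in (3.7) is finitely generated and hence principal. □

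Higher degrees lead to a different class of rings. A commutative ring is a *chain ring* if, of any two elements, one divides the other. It is *clean* if

$$\text{for each } a \text{ there is an idempotent } e\in\langle a\rangle \text{ with } e'\in\langle a'\rangle. \tag{3.11}$$

By Nicholson [11], this is equivalent to each element being the sum of a unit and an idempotent. Only (3.11) is used here.

### Theorem 3.3

Let $2\le d\le\infty$. A commutative ring $\Omega$ satisfies (P$_d$) if and only if it is clean and, for each maximal ideal $M$, the localization $\Omega_M$ is either

(a) the field $\mathbb F_2$, or

(b) a chain ring in which every monic polynomial of positive degree at most $d$ has a root.

**Proof.** We first record two elementary facts.

**Lemma 4.** If $\Omega$ is clean, then $\Omega\to\Omega_M$ is surjective, and each element of its kernel is annihilated by an idempotent outside $M$.

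*Proof.* Given $s\notin M$, apply (3.11) to a multiple of $s$ congruent to $1$ modulo $M$. This gives an idempotent $e\in\langle s\rangle$ outside $M$. Its image in $\Omega_M$ is $1$, so the inverse of $s$ lies in the image of $\Omega$. Also, $sz=0$ implies $ez=0$. □

**Lemma 5.** A commutative local ring satisfying (S) is a chain ring.

*Proof.* Write $b=r(a+yb)$, so that $(1-ry)b=ra$. One of $r$ and $1-ry$ is a unit. □

*Necessity.* Assume (P$_d$). By Theorem 3.2, $\Omega$ is admissible. Given $a$, put

$$f=(aX+1)(a'X-1)=aa'X^2+(a'-a)X-1. \tag{3.12}$$

This induces a nonconstant function on each residue field. Over $\mathbb F_2$ it reduces to $X-1$. Over a larger field it reduces to a nonconstant polynomial of degree at most two, which takes no value more than twice. Hence the modulus of the coset $f(\Omega)$ lies in no maximal ideal, and so $f$ has a root $x$.

Put $p=ax+1$ and $q=a'x-1$. Then $pq=0$ and $a'p-aq=1$. Thus $e=-aq$ is idempotent with $e'=a'p$, and $\Omega$ is clean.

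Property (P$_d$) passes to quotient rings, because cosets and polynomials lift. By Lemma 4, $V=\Omega_M$ satisfies (P$_d$). By Theorem 3.2 and Lemma 5, it is a chain ring. Let $k$ be its residue field. A coset of $V$ containing two elements with different residues is all of $V$. Consequently, for $f\in V[X]$ of degree at most $d$,

$$f(V)=V\quad\text{whenever } f \text{ induces a nonconstant function on } k. \tag{3.13}$$

If $k$ is infinite, (3.13) gives (b). The field $k$ cannot be finite with more than two elements, since $X^2-X$ would then be nonconstant but not injective on $k$, hence not surjective.

Suppose $k=\mathbb F_2$ and the maximal ideal of $V$ is nonzero. By (3.13), every element of $V$ is a square, so some nonunit $\pi$ has $\pi^2\ne0$. By (3.13) again, there is $x$ with $x^2-\pi x=\pi^2$. Either $x=\pi t$ or $\pi=xt$ for some $t$, giving respectively

$$\pi^2(t^2-t-1)=0\qquad\text{or}\qquad x^2(1-t-t^2)=0.$$

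Both bracketed factors are units, because $k=\mathbb F_2$. In either case $\pi^2=0$, a contradiction. Thus $k=\mathbb F_2$ forces (a).

*Sufficiency.* Let $f$ have degree at most $d$ in each variable. We proceed in three steps.

**Step 1.** Over a ring $V$ of type (a) or (b), the set $f(V^n)$ is a coset.

In case (a), every nonempty subset is a coset. In case (b), monic polynomials of degree at most $d$ split, by repeated division. The residue field $k$ is infinite, since it has no irreducible quadratic.

We may assume $f$ is nonconstant. As $V$ is a chain ring, $f=f(0)+gf_1$, where $g\in V$, and $f_1$ obeys the same degree bounds and has a nonconstant monomial with coefficient $1$. It suffices to find a zero of $f_1-z$ for each $z\in V$.

Since $k$ is infinite, all variables but one can be specialized so that $f_1-z$ becomes a polynomial $\varphi\in V[X]$ with nonconstant reduction. Choose $c$ with $\varphi(c)$ a unit, and write

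$$\varphi(c+X)=\varphi(c)(1+c_1X+\dots+c_mX^m),\qquad m\le d.$$

The monic polynomial $X^m+c_1X^{m-1}+\dots+c_m$ splits as $\prod_i(X-r_i)$. Hence

$$\varphi(c+X)=\varphi(c)\prod_i(1-r_iX). \tag{3.14}$$

The reduction is nonconstant, so some $r_i$ is a unit. Then $c+r_i^{-1}$ is a root of $\varphi$.

**Step 2.** Over $\Omega$, the set $f(\Omega^n)$ is a coset.

Let $L$ be the ideal generated by all differences $f(x)-f(0)$, and let $z\in f(0)+L$. For each $M$, the coset $f(\Omega_M^n)$ contains the images of all $f(x)$, and hence the image of $z$. By Lemma 4, there are $x_M\in\Omega^n$ and an idempotent $e_M\notin M$ with $e_M(f(x_M)-z)=0$.

Finitely many of these idempotents generate $\Omega$, say $e_1,\dots,e_l$, with associated points $x_1,\dots,x_l$. The idempotents $\epsilon_j=e_j\prod_{i<j}e_i'$ are orthogonal and have sum $1$. Therefore

$$f\Big(\sum_j\epsilon_jx_j\Big)=\sum_j\epsilon_jf(x_j)=z. \tag{3.15}$$

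Thus $f(\Omega^n)=f(0)+L$.

**Step 3.** The image of arbitrary cosets is a coset.

The substitutions $X_i\mapsto a_i+r_iX_i$ extend Step 2 to cosets of principal ideals. In particular, Theorem 3.1(ii) holds, so $\Omega$ is Bézout. Each $a_i+I_i$ is then a directed union of cosets $a_i+\langle r_i\rangle$. The image under $f$ is a directed union of cosets containing $f(a)$, and so is a coset. □

## 4. ADDITIONAL PROPERTIES

We first identify the admissible rings within some familiar classes.

### Theorem 4.1

(a) Quotients and arbitrary direct products of admissible rings are admissible.

(b) Commutative regular rings and commutative chain rings are admissible.

(c) A commutative local ring is admissible if and only if it is a chain ring. A commutative domain is admissible if and only if it is a valuation domain.

(d) A commutative Noetherian ring is admissible if and only if it is a finite product of local principal ideal rings.

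**Proof.** Admissibility says that, for all $a,b$, the equations

$$ab=x_1a,\qquad ba=ax_2,\qquad b=x_3(a+x_4b),\qquad(1+x_5b)(1+x_6b')=0 \tag{4.1}$$

are solvable. This gives (a).

In a commutative regular ring, let $e_a$ be the idempotent generating $\langle a\rangle$. Take $g=a+e_a'b$ in (S), and $p=e_b'$, $q=b$ in (G). In a chain ring, one of $a,b$ serves as $g$, and (G) holds because the ring is local or zero. This gives (b).

In a domain, (G) makes $b$ or $b'$ a unit for every $b$, so the domain is local. Thus (c) follows from (b) and Lemma 5.

A commutative Noetherian Bézout ring is a principal ideal ring. Every commutative principal ideal ring is a finite product of principal ideal domains and Artinian chain rings ([12], Chapter IV, Theorem 33). Also, local principal ideal rings are chain rings. Hence (d) follows from (a) and (c). □

Part (b) recovers the setting of [1]. The proof there relies on the idempotents of a regular ring. The next result shows that the calculus can exist without nontrivial idempotents, even in a ring which is not local.

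A compact Hausdorff space $X$ is an *F-space* if $C(X,\mathbb R)$ is Bézout. By [13], 14.25, this is equivalent to each of the following:

- Every bounded continuous function on a cozero set extends continuously to $X$.
- Every $f\in C(X,\mathbb R)$ is a multiple of $|f|$.

### Theorem 4.2

Let $X$ be a nonempty compact Hausdorff space. Then $C(X,\mathbb C)$ is admissible if and only if $X$ is an F-space of covering dimension at most $1$. In particular, there is a commutative admissible ring which is not clean.

**Proof.** Condition (G) always holds. Take a continuous $\phi$ equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$, and put $p=\phi(|b|)$, $q=\phi(|b'|)$. Then $p-1\in\langle b\rangle$ and $q-1\in\langle b'\rangle$. Also $pq=0$, because $|b|+|b'|\ge1$.

By Vaserstein [14], the stable range of $C(X,\mathbb C)$ is $\lfloor\frac12\dim X\rfloor+1$. By Theorem 3.1(v), it remains to show that this ring is Bézout exactly when $X$ is an F-space.

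Let $X$ be an F-space, and put $h=|f|+|g|$. Extending $f/h$, $g/h$, $\bar f/|f|$ and $\bar g/|g|$ from the cozero sets of their denominators shows that $\langle f,g\rangle=\langle h\rangle$.

Conversely, suppose the ring is Bézout, and let $f$ be real. Write $f=ag$, $|f|=bg$ and $g=rf+s|f|$. Wherever $f\ne0$, we have $ra+sb=1$ and $a=\operatorname{sgn}(f)\,b$, so that $rb+sa=\operatorname{sgn}f$. Hence $f=\operatorname{Re}(rb+sa)\,|f|$, and $X$ is an F-space.

For the last assertion, let $H=[0,\infty)$ and $X=\beta H\setminus H$. This is an infinite compact connected F-space ([13], 6.10 and 14.27), and $\dim X\le\dim\beta H=\dim H=1$ ([13], Chapter 16). Thus $C(X,\mathbb C)$ is admissible. Its only idempotents are $0$ and $1$, and it is not local, so (3.11) fails. □

We conclude with iterated conditioning. Following [1], (4.1), for $A,C\in\tilde\Omega$ let $(A|C)$ be the family of all $B\in\tilde\Omega$ with $B\cdot C=A\cdot C$. Over a boolean ring, Goodman computes the union of this family as a single coset ([1], (4.15)). That reduction extends as follows.

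### Theorem 4.3

Let $\Omega$ be commutative and admissible, and let $A=a+I$ and $C=c+J$ belong to $\tilde\Omega$. Put $L=\langle c\rangle+J$ and $K=aJ+IL$. Then

$$\bigcup_{B\in(A|C)}B=a+\{y\in\Omega:yL\subseteq K\}. \tag{4.2}$$

The union is thus a coset, although its modulus is not asserted to be principal.

**Proof.** By (1.1), $A\cdot C=ac+K$. If $x\in B\in(A|C)$, then $xw-aw\in K$ for all $w\in C$. Since $C$ generates the ideal $L$, we obtain $(x-a)L\subseteq K$.

Conversely, suppose $(x-a)L\subseteq K$. The coset $B=a+I+\langle x-a\rangle$ contains $x$, and it belongs to $\tilde\Omega$ by (S). By (1.1),

$$B\cdot C=ac+aJ+IL+(x-a)L=ac+K=A\cdot C.\qquad\square$$
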